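# Checking optimality in canonical DC problems over polytopes: the exponent 3/4 is attainable, and optimal under randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract** The paper studies how accurately the global optimality condition of a canonical DC problem can be checked in polynomial time. The convex constraints are $m$ linear inequalities describing a polytope. The reverse convex set $C\subseteq\mathbb R^n$ acts on $n$ linear forms of the variables and is known through a separation routine. If $-C\subseteq\alpha C$, a deterministic algorithm checks the condition within a factor $O(\alpha n^{3/4}\log^{1/4}m)$. Under the randomized exponential time hypothesis, no polynomial-time algorithm attains the factor $\alpha n^{3/4}/\ln^2n$, even on instances with $n^{(\log\log n)^{O(1)}}$ variables and inequalities. For symmetric $C$, the task is to maximize an arbitrary norm over a projection of a polytope. Under this hypothesis its exponent therefore lies strictly between $1/2$, which is attainable with few queries and unlimited time, and $1$, which is optimal when both sets are black boxes.

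**Keywords** DC problems · Reverse convex constraints · Approximate optimality conditions · Norm maximization · Hardness of approximation

## 1 Introduction

Many nonconvex models can be written with differences of convex functions, and then brought to the *canonical DC* (CDC) form: a linear function is minimized over a convex set from which the interior of a second convex set $C$ has been removed. A basic case is the linear program with an additional reverse convex constraint [12]. Often this constraint involves only some of the variables, and their number $n$ measures the nonconvexity of the problem [22].

Outer approximation algorithms [21,23] recognize a global optimum by checking that a level set is contained in $C$. Bigi, Frangioni and Zhang [4] wrote this check as a bilinear problem over the level set and the polar of $C$. They allowed an "oracle" to solve it approximately, and built six convergent algorithms on that oracle. They identified the oracle as the likely bottleneck, and left open how to implement it efficiently when the sets have some structure. Recent complexity bounds for DC cutting plane methods count the nonconvex subproblems, but not the work needed to solve them [18]. Since the exact check is coNP-hard even for two polytopes [9], the question is which tolerance can be reached in polynomial time.

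The closest results concern the containment of a convex set $S\subseteq\mathbb R^n$ in a black-box set $C$. We recall them for $C=-C$. If $S$ is a black box too, a sampling theorem of Naszódi [16] gives the factor $O(n/\log n)$. Eisenbrand, Rothvoss, Russo and Skorupinski [8] proved that this is optimal, using the lower bounds of [5]. They also obtained $O(\sqrt{n/\log n})$ for zonotopes, which matches the bound of Khot and Naor [15] for the cube. On the other hand, Barvinok [3] showed that every $S$ contains polynomially many test points which give the factor $O(\sqrt n)$. Thus, when $S$ is described by explicit linear inequalities, any obstacle to reaching $\sqrt n$ is computational. We are not aware of a published polynomial-time guarantee better than $O(n/\log n)$ for general sets of this kind.

In this paper we show that the exponent $3/4$ can be reached. Let $S\subseteq\mathbb R^n$ be a linear image of a polytope with $m$ inequalities, and let $-C\subseteq\alpha C$. We compute test points which give the factor $O(\alpha n^{3/4}\log^{1/4}m)$. Our main result is a nearly matching lower bound: under the randomized exponential time hypothesis, no polynomial-time algorithm reaches $\alpha n^{3/4}/\ln^2n$, however it chooses its queries. The hard polytopes use auxiliary variables, and their description has slightly superpolynomial size in $n$. Both bounds carry over to the computation of approximate optimal solutions in the sense of [4].

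Sect. 2 describes the problem and the model of computation, and Sect. 3 defines the approximate oracles. Sect. 4 gives the algorithms and Sect. 5 proves the lower bound. The last section compares the results with earlier ones and states what remains open.

## 2 The canonical DC problem

We consider

$$\text{(CDC)}\qquad \gamma^*=\min\{dx\mid x\in\Omega,\ Tx\notin\operatorname{int}C\}.$$

Here $\Omega\subseteq\mathbb R^p$ is a polytope given by $m$ rational inequalities, $d$ is a rational vector, and $T$ is a rational $n\times p$ matrix. The set $C\subseteq\mathbb R^n$ is compact and convex, with $0\in\operatorname{int}C$. Scalar products are written by juxtaposition, and $|\cdot|$ is the Euclidean norm. The usual form of the problem corresponds to $T=I$.

Much as in [4], we place the origin so that

$$0\in\Omega,\qquad dx>0\quad\text{for every feasible }x.\tag{1}$$

We also suppose that a rational feasible point $x^0$ is given. By compactness, $\gamma^*>0$.

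The polar set, the gauge and the asymmetry of $C$ are

$$C^*=\{v\mid vz\le1\ \ \forall z\in C\},\qquad g_C(z)=\max_{v\in C^*}vz,\qquad \alpha(C)=\min\{\alpha\ge1\mid -C\subseteq\alpha C\}.$$

Thus $g_C$ is a norm exactly when $\alpha(C)=1$.

The set $C$ is known through a *black box*. Given a rational point $u$, the black box either confirms that $u\in C$ or returns a rational $v\in C^*$ with $vu>1$. Running times are measured in the encoding length of the explicit data, and each call counts as one step. The data may include the radii of two balls centred at the origin, one inside $C$ and one containing it. Our algorithms do not use these radii, while our lower bound allows them. We use standard polynomial-time results on linear programming without comment [11].

## 3 Approximate optimality conditions

Let $D(\gamma)=\{x\in\Omega\mid dx\le\gamma\}$. The approximate optimality condition of [4], with tolerance $\delta\ge0$, reads

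$$\max\{vz\mid z\in TD(\gamma),\ v\in C^*\}\le1+\delta,\tag{2}$$

or equivalently $TD(\gamma)\subseteq(1+\delta)C$. It implies $\gamma\le\phi(\delta)$, where

$$\phi(\delta)=\inf\{dx\mid x\in\Omega,\ Tx\notin(1+\delta)C\}.$$

We call a feasible point $x$ *$\delta$-optimal* if $dx\le\phi(\delta)$. Such a point is at least as good as every point which satisfies the reverse constraint with a margin larger than $1+\delta$.

To check (2), we consider a nonempty rational polytope and its image:

$$P=\{x\in\mathbb R^p\mid \ell_i(x)\ge0,\ i=1,\dots,m\},\qquad S=TP,\tag{3}$$

where the $\ell_i$ are affine. A *$\rho$-oracle* receives $P$, $T$ and the black box of $C$. It must answer

- "contained" if $S\subseteq C$;
- "not contained" if $S\not\subseteq\rho C$.

Either answer is allowed in the remaining cases. A randomized oracle must be correct with probability at least $2/3$. No point or certificate is required, so a lower bound for this task also applies to more informative procedures.

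## 4 Oracles and algorithms

We compute a small set of points of $S$ whose symmetric convex hull approximates $S$. The construction does not look at $C$.

### 4.1 A subprocedure based on linear programming

We first record a standard application of the method of conditional expectations.

**Lemma 1** *Given $M\ge2$ rational vectors $a^1,\dots,a^M\in\mathbb R^n$, one can compute in polynomial time a vector $\varepsilon\in\{\pm1\}^n$ such that $(a^j\varepsilon)^2\le2\lceil\log_2M\rceil\,|a^j|^2$ for all $j$.*

*Proof* Put $q=\lceil\log_2M\rceil$ and $\Phi(\varepsilon)=\sum_j(a^j\varepsilon)^{2q}/|a^j|^{2q}$, omitting zero vectors. The even moments of a sum with independent random signs are at most those of a Gaussian with the same variance. Hence
$$\mathbb E\Phi\le M(2q-1)!!\le Mq^q\le(2q)^q.$$
Fix the signs one at a time so that the conditional expectation of $\Phi$ never increases. These expectations can be computed exactly, by adding one summand at a time and updating the moments up to order $2q$ with the binomial formula. At the end, each term of $\Phi$ is at most $(2q)^q$. □

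Put $\ell_0=1$. For a rational $n\times p$ matrix $A$, consider the reformulation-linearization relaxation [20]

$$\max\{L(|Ax|^2)\mid L(1)=1,\ \ L(\ell_i\ell_j)\ge0,\ \ 0\le i,j\le m\}.\tag{4}$$

The unknown $L$ is a linear functional on the polynomials of degree at most two, so (4) is a linear program. We round it by conditioning, a common device for such relaxations (see, for instance, [2]). Set

$$\tau=2\lceil\log_2(2n(m+1))\rceil,\qquad\kappa=\sqrt{n\tau}.$$

Let $n'$ be the power of two with $n\le n'<2n$. Let $\chi^1,\dots,\chi^{n'}$ be the rows of the Sylvester–Hadamard matrix of order $n'$, truncated to their first $n$ entries. The symbol $\circ$ denotes the entrywise product.

---

**Subprocedure 1** Input: $P$ and $A$.

1. Solve (4). For every $i$ with $L(\ell_i)>0$, set $x^i=L(\ell_ix)/L(\ell_i)$.
2. Apply Lemma 1 to the vectors $\chi^j\circ Ax^i$, and set $\zeta^j=\chi^j\circ\varepsilon$.
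3. Maximize and minimize each function $\zeta^jAx$ over $P$.

Output: a point $\hat x$ with the largest value of $|Ax|$ among those found in Steps 1 and 3.

---

**Lemma 2** *Subprocedure 1 runs in polynomial time and returns $\hat x\in P$ such that $\max_{x\in P}|Ax|^2\le\kappa|A\hat x|^2$.*

*Proof* By Farkas' lemma, every affine function which is nonnegative on $P$ is a nonnegative combination of $\ell_0,\dots,\ell_m$. A feasible $L$ is therefore nonnegative on the product of any two such functions.

Since $P$ is bounded, it follows that (4) has a bounded feasible set. It also follows that $|L(\ell_if)|\le L(\ell_i)\max_P|f|$ for every affine $f$. In particular, $L(\ell_if)=0$ whenever $L(\ell_i)=0$. The points $x^i$ belong to $P$, because $\ell_j(x^i)=L(\ell_i\ell_j)/L(\ell_i)$.

Let $r=|A\hat x|$ and fix $\zeta=\zeta^j$. Step 2 gives $|\zeta Ax^i|\le r\sqrt\tau$ for all $i$, and Step 3 gives $|\zeta Ax|\le r\sqrt n$ on $P$. Write
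$$r\sqrt n\pm\zeta Ax=\sum_i\lambda_i^\pm\ell_i(x),\qquad\lambda_i^\pm\ge0.$$
Using first the difference and then the sum of these two identities, we get
$$2L\big((\zeta Ax)^2\big)=\sum_{L(\ell_i)>0}(\lambda_i^+-\lambda_i^-)L(\ell_i)\,\zeta Ax^i\le r\sqrt\tau\sum_i(\lambda_i^++\lambda_i^-)L(\ell_i)=2\kappa r^2.$$
The average of $(\zeta^jAx)^2$ over $j$ is $|Ax|^2$. Hence the optimal value of (4) is at most $\kappa r^2$. Evaluation at any point of $P$ is feasible for (4), which proves the bound. All the steps take polynomial time. □

### 4.2 A polynomial-time oracle

We combine the subprocedure with determinant ascent, as in [14]. The passage from an ellipsoid to a polytope of test points follows Barvinok [3].

By linear programming we can find vertices of $P$ whose images form a basis of the linear span of $S$. The case $S=\{0\}$ is trivial. Otherwise we work in coordinates on this span, which can only decrease $n$. We may therefore suppose that $S$ spans $\mathbb R^n$, and then $n\le p<m$.

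---

**Algorithm 1** Test points

0. Let $Z$ consist of $n$ linearly independent images of vertices of $P$. Set $M=\frac1n\sum_{z\in Z}zz^\top$.
1. Compute a rational $n\times n$ matrix $G$ such that $zM^{-1}z\le|Gz|^2\le4\,zM^{-1}z$ for all $z$.
2. Call Subprocedure 1 with $A=GT$. Let $\hat z$ be the image of a vertex of $P$ which maximizes $(T\hat x)M^{-1}Tx$.
3. If $\hat zM^{-1}\hat z\le5n$, stop. Otherwise add $\hat z$ to $Z$, replace $M$ with $(nM+\hat z\hat z^\top)/(n+1)$, and go to 1.

---

For Step 1, take a rational $LDL^\top$ factorization of $M^{-1}$ and round the square roots of the diagonal entries up to powers of two.

**Theorem 1** *Given $P$ and $T$ as in (3), one can compute in deterministic polynomial time at most $n(n+1)/2+1$ vertices of $P$ whose images form a set $Z$ satisfying*

$$S\subseteq\rho_0\operatorname{conv}(Z\cup-Z),\qquad\rho_0=O(n^{3/4}\log^{1/4}m).\tag{5}$$

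*Testing whether $Z\subseteq C$ is an $\alpha(C)\rho_0$-oracle for every compact convex $C$ with $0\in\operatorname{int}C$.*

*Proof* Each update multiplies $\det M$ by
$$\Big(\frac n{n+1}\Big)^n\Big(1+\frac{\hat zM^{-1}\hat z}n\Big)>\frac6e>2.$$
Images of vertices have polynomial encoding length, and $M$ is always a convex combination of their outer products. Hence the initial value of $\log\det M$ is bounded below, and all its values are bounded above, by quantities of polynomial magnitude. The number of iterations and the encoding lengths of the iterates are therefore polynomial.

In Step 2, the Cauchy–Schwarz inequality gives $\hat zM^{-1}\hat z\ge(T\hat x)M^{-1}(T\hat x)$. By Lemma 2, at termination we have
$$zM^{-1}z\le4\kappa\,\hat zM^{-1}\hat z\le20n\kappa\qquad\text{for all }z\in S.$$
Write $M=\sum_j\theta_jz^j(z^j)^\top$ with $z^j\in Z$ and convex weights $\theta_j$. Carathéodory's reduction leaves at most $n(n+1)/2+1$ terms, and we discard the other points. Every $z\in S$ satisfies
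$$z=\sum_j\theta_j(z^jM^{-1}z)\,z^j,\qquad\sum_j\theta_j|z^jM^{-1}z|\le(zM^{-1}z)^{1/2}\le(20n\kappa)^{1/2}.$$
This proves (5).

If $Z\not\subseteq C$, then $S\not\subseteq C$. If $Z\subseteq C$, then $Z\cup-Z\subseteq\alpha(C)C$, and so $S\subseteq\alpha(C)\rho_0C$. □

### 4.3 An algorithm for (CDC)

---

**Algorithm 2** Approximate optimal solution

0. Set $\gamma^0=dx^0$ and $k=0$.
1. Compute the vertices of Theorem 1 for $P=D(\gamma^k)$.
2. If $Tx/2\in C$ for each of these vertices $x$, return $x^k$.
3. Otherwise choose one with $Tx/2\notin C$. Set $x^{k+1}=x/2$ and $\gamma^{k+1}=\gamma^k/2$, increase $k$ by one, and go to 1.

---

**Theorem 2** *Under the assumptions of Sect. 2, Algorithm 2 returns a $\delta$-optimal point with*
$$1+\delta=O\big(\alpha(C)\,n^{3/4}\log^{1/4}m\big).$$
*Its running time is polynomial in the encoding length and in $\log(dx^0/\gamma^*)$.*

*Proof* Since $0\in\Omega$, every $x^k$ is feasible and satisfies $dx^k\le\gamma^k$. Thus $\gamma^*\le2^{-k}\gamma^0$, which bounds the number of iterations. At termination, Theorem 1 applied to $2C$ gives $TD(\gamma^k)\subseteq2\alpha(C)\rho_0C$. This is (2) with $1+\delta=2\alpha(C)\rho_0$. □

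## 5 Limits of polynomial-time oracles

If $\mathrm P=\mathrm{NP}$, Subprocedure 1 can be replaced with exact maximization, and (5) then holds with $\rho_0=O(\sqrt n)$. A lower bound with a larger exponent therefore needs a complexity assumption.

We use the *randomized exponential time hypothesis* (rETH): no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $s_0$ clauses in time $2^{o(s_0)}$. By [13], this follows from the usual formulation in terms of variables. We also need the nearly linear PCP theorem of Dinur, combined with the standard reduction to bounded occurrences.

**Theorem 3** [6,17] *There are constants $\beta,B,c>0$ and a polynomial-time map with the following properties. For large $s_0$, it sends a 3-CNF formula with $s_0$ clauses to a 3-CNF formula $F$ with $s$ variables, where $s_0\le s\le s_0(\log_2s_0)^c$. Each variable occurs in at most $B$ clauses of $F$. If the original formula is satisfiable, so is $F$. Otherwise, every assignment violates at least $\beta s$ clauses of $F$.*

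Up to logarithmic factors, the proof multiplies two losses. The satisfiability of $F$ changes the radius of a polytope by a factor $n^{1/4}$. In the satisfiable case, the polytope has so many long vectors that a slab can be hidden from the queries, and this costs a further factor $\sqrt n$.

The difficulty is that the local variables of the polytope suggest queries which would reveal the slab. We must make these queries long in the norm without making the polytope long. This is achieved by a system of signs which cancels locally but not globally.

### 5.1 A random construction

Let $F$ be as in Theorem 3. All estimates below are for sufficiently large $s$. Set

$$t=2\lceil(\log_2s)^{c+1}\rceil,\quad N=2^{\lfloor s/t^{16}\rfloor},\quad n=\tfrac32N(N-1),\quad K=t^7,\quad\eta=n^{-3}.$$

Then

$$N^2\le n,\qquad s/t^{16}\le\log_2n\le3s/t^{16},\qquad t=(\log\log n)^{O(1)}.\tag{6}$$

*The graph.* Take a complete graph on $N$ nodes, called *hubs*, and attach $N-1$ new leaves to each hub. The edge set $E$ has $n$ elements, and we identify $\mathbb R^n$ with $\mathbb R^E$. Let $E(a)$ be the set of the $2(N-1)$ edges at a hub $a$. Give the sign $\sigma_e=-1$ to the edges between hubs, and $\sigma_e=1$ to the others. Then

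$$\sum_{e\in E(a)}\sigma_e=0\quad\text{for every hub }a,\qquad\sum_{e\in E}\sigma_e=\frac n3.\tag{7}$$

*The labels.* Let $\Sigma=\{0,1\}^2$. An element of $\Sigma^s$ gives each variable of $F$ a truth value and a *free bit*, on which no clause depends.

For each node $a$, whether hub or leaf, choose a set $A_a$ of variables by including each variable independently with probability $1/t$. For an edge $e=ab$, put $A_e=A_a\cap A_b$. Independently for each edge, choose a uniformly random function $h_e:\Sigma^{A_e}\to\{\pm1\}$. If $y$ is defined on a superset of $A_e$, we write $h_e(y)$ for the value on its restriction.

For $y\in\Sigma^s$, define
$$z(y)=(h_e(y))_{e\in E},\qquad v(y)=(\sigma_eh_e(y))_{e\in E}.$$
Let $v^a(y)$ agree with $v(y)$ on $E(a)$ and vanish elsewhere. By (7),

$$v(y)z(y)=n/3.\tag{8}$$

Finally, let $Y=(y^1,\dots,y^k)$ be a tuple of elements of $\Sigma^s$. Call an index $i$ *$e$-isolated* if the restriction of $y^i$ to $A_e$ differs from that of every $y^j$ with $j\ne i$. Set
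$$X_e(Y)=\frac1k\sum_{i\ e\text{-isolated}}h_e(y^i).$$

**Lemma 3** *With probability $1-o(1)$, all the following statements hold.*

(i) *$|A_a|\le2s/t$ for every node, $|A_e|\ge s/(2t^2)$ for every edge, and $|A_e\cap A_f|\le2s/t^4$ for any two disjoint edges.*

(ii) *For every matching of $K$ edges, fewer than $\beta s/2$ clauses are contained in none of the corresponding sets $A_e$.*

(iii) *$|v^a(y)z(y')|\le4\sqrt{sN}$ for every hub $a$ and all $y,y'\in\Sigma^s$.*

(iv) *If $E'$ is $E$ or one of the sets $E(a)$, then $\sum_{e\in E'}X_e(Y)^2\le8s$ for every tuple $Y$ of length $|E'|$.*

*Proof* (i) The three cardinalities are binomial, with means $s/t$, $s/t^2$ and $s/t^4$. By Chernoff's bound, each inequality fails with probability at most $\exp(-s/(8t^4))$. There are only $\exp(O(s/t^{16}))$ inequalities.

(ii) Any $\beta s/2$ clauses include at least $\beta s/(6B)$ clauses with pairwise disjoint variables. Fix such a family and a matching. The sets $A_e$ of the matching are independent, and each contains a given clause with probability at least $t^{-6}$. The probability that no clause of the family is contained in any of them is at most
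$$(1-t^{-6})^{K\beta s/(6B)}\le\exp(-t\beta s/(6B)).$$
There are at most $2^{Bs}$ families and $n^K=2^{o(s)}$ matchings. Since $t\to\infty$, the union bound tends to zero.

(iii) Fix $a$, $y$ and $y'$, and condition on $A_a$. The products $h_e(y)h_e(y')$, for $e\in E(a)$, are then independent and identically distributed. By (7), their sum with the signs $\sigma_e$ has mean zero. This sum is $v^a(y)z(y')$. By Hoeffding's inequality, its absolute value exceeds $4\sqrt{sN}$ with probability at most $2\exp(-4s)$. There are $N16^s$ triples $(a,y,y')$.

(iv) Condition on all the sets $A_a$. Fix $E'$ and $Y$, and put $k=|E'|$. The variables $kX_e(Y)$ are independent, and each is a sum of at most $k$ independent random signs. Comparison with Gaussian moments gives $\mathbb E\exp(kX_e^2/4)\le\sqrt2$. By Markov's inequality, the bound fails with probability at most $2^{k/2}\exp(-2sk)$. Summing over the $4^{sk}$ tuples gives at most $\exp(-sk/2)$. There are $N+1$ choices of $E'$, each with $k\ge N$. □

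From now on, we suppose that (i)–(iv) hold.

*The polytope.* We use local distributions in the manner of Sherali and Adams [19]. Let $\mathcal U$ be the family of all sets of at most $2s/t$ variables. A point of $P$ is a family $\mu=(\mu_U)_{U\in\mathcal U}$ such that

- $\mu_U$ is a probability distribution on $\Sigma^U$, supported on labels whose truth values satisfy all the clauses contained in $U$;
- $\mu_{U'}$ is the marginal of $\mu_U$ whenever $U'\subseteq U$.

Define
$$(T\mu)_e=\sum_{y\in\Sigma^{A_e}}\mu_{A_e}(y)h_e(y),\qquad S=TP.$$
The encoding length of $P$ and $T$, and the time needed to construct them, are

$$2^{O(s\log t/t)}=2^{o(s_0)}.\tag{9}$$

By (6), this is at most $2^s\le n^{t^{16}}=n^{(\log\log n)^{O(1)}}$.

*The norm.* Put

$$\|u\|=\max\Big\{|u|,\ \max_{a,y}|v^a(y)u|\Big\},\tag{10}$$

where $a$ ranges over the hubs and $y$ over $\Sigma^s$. The vector $v^a(y)$ depends only on the restriction of $y$ to $A_a$. All these vectors can therefore be listed within the time (9).

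### 5.2 Unsatisfiable formulas

We first show that likely labels carry little total mass. Decoding an assignment from labels on random subsets is a familiar technique [1,7]. Here the consistency of the distributions makes the argument short.

**Lemma 4** *Suppose that $F$ is unsatisfiable and $\mu\in P$. Let $H_e=\{y\in\Sigma^{A_e}\mid\mu_{A_e}(y)\ge\eta\}$ and $\pi_e=\mu_{A_e}(H_e)$. Then $\sum_e\pi_e\le4KN$.*

*Proof* For $y\in H_e$ and $y'\in H_f$, consider the set of variables of $A_e\cap A_f$ on which $y$ and $y'$ differ. Since $|H_e|\le n^3$, there are at most $n^8$ such disagreement sets.

Put $\Delta=9t\ln n$. A random set containing each variable independently with probability $1/t$ misses a given set of size at least $\Delta$ with probability at most $n^{-9}$. It belongs to $\mathcal U$ with probability $1-o(1)$. Hence some $U\in\mathcal U$ meets every disagreement set of size at least $\Delta$.

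Given $\bar y\in\Sigma^U$, call an edge $e$ *compatible* with $\bar y$ if some $y_e\in H_e$ agrees with $\bar y$ on $A_e\cap U$. Suppose that $K$ compatible edges form a matching. The disagreement set of any two of their labels misses $U$, so it has fewer than $\Delta$ elements. These labels therefore have a common extension outside a set of at most $K^2\Delta$ variables. By (6), $K^2\Delta=O(s/t)$.

Complete the extension arbitrarily. Each $y_e$ has positive probability, so the resulting assignment satisfies every clause which is contained in one of the $K$ sets $A_e$ and avoids the exceptional variables. By Lemma 3(ii), it violates at most $\beta s/2+O(Bs/t)<\beta s$ clauses. This contradicts Theorem 3.

Thus a maximal matching of compatible edges covers fewer than $2K$ nodes. Every compatible edge meets one of these nodes, and all degrees are less than $2N$. Hence at most $4KN$ edges are compatible with any $\bar y$.

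The distributions $\mu_{A_e}$ and $\mu_U$ have the same marginal on $A_e\cap U$. Therefore
$$\pi_e\le\mu_U\{\bar y\mid e\text{ is compatible with }\bar y\}.$$
Summing over $e$ proves the claim. □

**Lemma 5** *If $F$ is unsatisfiable, then $\|z\|\le5\sqrt{sN}$ for every $z\in S$.*

*Proof* Let $z=T\mu$ and fix a hub $a$. Since $A_e\subseteq A_a$ for $e\in E(a)$, the restriction of $z$ to $E(a)$ is a convex combination of restrictions of vectors $z(y')$. By Lemma 3(iii), $|v^a(y)z|\le4\sqrt{sN}$ for all $y$. It remains to bound $|z|$.

Draw $k=|E(a)|$ independent labels from $\mu_{A_a}$. Extend them arbitrarily to a tuple $Y$ of elements of $\Sigma^s$. For $e\in E(a)$, an index fails to be $e$-isolated with probability at most $\pi_e+k\eta$. Indeed, either its restriction lies in $H_e$, or each other sample repeats that restriction with probability less than $\eta$.

Since $z_e$ is the expectation of $\frac1k\sum_ih_e(y^i)$, we obtain
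$$|z_e|\le\mathbb E|X_e(Y)|+\min\{1,\pi_e+k\eta\},$$
and hence
$$z_e^2\le2\,\mathbb EX_e(Y)^2+2(\pi_e+2N\eta).$$
Sum over $e\in E(a)$ using Lemma 3(iv), and then sum over the hubs. Every edge is counted once or twice. By Lemma 4,
$$|z|^2\le16sN+4(4KN+2Nn\eta)\le25sN.\qquad\square$$

### 5.3 Satisfiable formulas

Fix a satisfying assignment of $F$. For $w\in\{0,1\}^s$, let $y_w\in\Sigma^s$ consist of this assignment and the free bits $w$. The point masses at the restrictions of $y_w$ form a point of $P$. Thus $z(y_w)\in S$ for every $w$.

The next lemma shows that a query of norm at most one almost never detects $v(y_w)$. Its greedy step adapts the coordinate-fixing argument of [10].

**Lemma 6** *If $\|u\|\le1$, then $|v(y_w)u|\le3\sqrt s$ for all but a fraction $2^{1-s/17}$ of the vectors $w\in\{0,1\}^s$.*

*Proof* Since $u$ can be replaced with $-u$, it suffices to prove that
$$W_0=\{w\mid v(y_w)u>3\sqrt s\}$$
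has at most $2^{s-s/17}$ elements. Suppose it has more.

We construct a matching and a decreasing sequence of sets $W_j$. Suppose that there is an edge $e$, disjoint from those already chosen, such that at least an $\eta$-fraction of $W_j$ has the same restriction to $A_e$. Then we choose $e$ and let $W_{j+1}$ be that part of $W_j$. If there is no such edge, we stop.

The process cannot perform $q=t^2/4$ steps. If it did, Lemma 3(i) would show that the union of the chosen sets $A_e$ has at least
$$q\,\frac s{2t^2}-\frac{q^2}2\,\frac{2s}{t^4}=\frac s{16}$$
elements, so that $|W_q|\le2^{s-s/16}$. On the other hand, (6) gives $|W_q|\ge\eta^q|W_0|\ge2^{s-s/17-o(s)}$, a contradiction.

Let $W$ be the final set, and let $J$ be the set of hubs covered by the matching. Then $|J|\le t^2/2$. An edge $e$ which avoids $J$ is disjoint from the matching, so each restriction to $A_e$ has frequency less than $\eta$ in $W$.

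Draw $n$ independent uniform elements of $W$. The probability that two of them agree on $A_e$, for some edge $e$ avoiding $J$, is at most $n\binom n2\eta<1$. We can therefore fix $w^1,\dots,w^n\in W$ for which this does not happen. Put
$$Y=(y_{w^1},\dots,y_{w^n}),\qquad\bar v=\frac1n\sum_iv(y_{w^i}).$$
Since $W\subseteq W_0$, we have $\bar vu>3\sqrt s$.

Let $v'$ be the restriction of $\bar v$ to the edges avoiding $J$, and $v''$ its restriction to the edges with both ends in $J$. Then
$$\bar v=v'+\sum_{a\in J}\frac1n\sum_iv^a(y_{w^i})-v''.$$
On an edge avoiding $J$ all indices are isolated, so $v'_e=\sigma_eX_e(Y)$. Lemma 3(iv) gives $|v'|\le\sqrt{8s}$. The vector $v''$ has at most $|J|^2$ nonzero entries, all in $[-1,1]$, so $|v''|\le|J|$. By (10),
$$\bar vu\le\sqrt{8s}+2|J|\le\sqrt{8s}+t^2<3\sqrt s,$$
a contradiction. □

### 5.4 The lower bound

Put $R=\lceil5\sqrt{sN}\rceil$ and $\Lambda=\lceil3\sqrt s\rceil$. Define the symmetric sets
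$$C_0=\{u\mid\|u\|\le R\},\qquad C_w=\{u\in C_0\mid|v(y_w)u|\le\Lambda R\},$$
the latter only when $F$ is satisfiable. They all lie between the Euclidean balls of radii $R/\sqrt n$ and $R$. By Lemma 5, (8) and (6),

$$\begin{aligned}F\text{ unsatisfiable}&\ \Longrightarrow\ S\subseteq C_0,\\ F\text{ satisfiable}&\ \Longrightarrow\ \max_{z\in S}g_{C_w}(z)\ge\frac n{3\Lambda R}\ge\Gamma:=\frac{n^{3/4}}{50s}\quad\text{for all }w.\end{aligned}\tag{11}$$

Fix a deterministic black box for $C_0$ as follows. If $|u|>R$, it returns $2u/(R^2+|u|^2)$. Otherwise it returns the first violated vector $\pm v^a(y)/R$, if there is one. This black box can be simulated in time polynomial in (9) and in the length of the query.

The black box for $C_w$ gives the same answers outside $C_0\setminus C_w$. On that set it returns the appropriate vector $\pm v(y_w)/(\Lambda R)$.

**Proposition 1** *Assume rETH. No randomized polynomial-time algorithm has both the following properties on all the large instances constructed above with $P\ne\emptyset$:*

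(a) *if $F$ is unsatisfiable, it accepts $(P,T,C_0)$ with probability at most $1/3$;*

(b) *if $F$ is satisfiable, it accepts $(P,T,C_w)$ with probability at least $2/3$ for every $w$.*

*Proof* Suppose that such an algorithm exists. Given $F$, perform the random construction, and abort if some $A_a$ has more than $2s/t$ elements. If $P$ is empty, declare $F$ unsatisfiable. Otherwise run the algorithm on $(P,T,C_0)$, and declare $F$ satisfiable exactly when it accepts. By (9), this takes time $2^{o(s_0)}$.

Condition on the event of Lemma 3. For unsatisfiable $F$, the answer is correct with probability at least $2/3$ by (a).

Let $F$ be satisfiable, and fix the random choices of the algorithm. Its run with $C_0$ makes $2^{o(s)}$ queries. By Lemma 6, each query belongs to $C_0\setminus C_w$ for at most a fraction $2^{1-s/17}$ of the vectors $w$. The runs with $C_0$ and $C_w$ therefore coincide for all but a fraction $o(1)$ of the vectors $w$. Averaging (b) over $w$ shows that the algorithm accepts $(P,T,C_0)$ with probability at least $2/3-o(1)$.

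Thus satisfiability is decided with bounded error in time $2^{o(s_0)}$, contrary to rETH. □

**Theorem 4** *Assume rETH. Let $\alpha(n)\ge1$ be a rational-valued function computable in time polynomial in $n$, and put*
$$\rho(n)=\alpha(n)\,n^{3/4}/\ln^2n.$$
*Consider instances in which $C\subseteq\mathbb R^n$ is given by a black box and $\alpha(C)\le\alpha(n)$.*

(i) *No randomized polynomial-time algorithm is a $\rho(n)$-oracle for all large $n$.*

(ii) *No randomized algorithm, with running time polynomial in the encoding length and in $\log(dx^0/\gamma^*)$, returns a $(\rho(n)-1)$-optimal point of (CDC) with probability at least $2/3$ for all large $n$.*

*Both statements hold even if the numbers of variables and inequalities are at most $n^{(\log\log n)^{c'}}$, where $c'$ is an absolute constant.*

*Proof* We keep the notation of the construction and produce instances of dimension $n+1$. Put $\alpha=\alpha(n+1)$ and $\omega=\alpha/3$. For $C=C_0$ or $C=C_w$, let $\hat C\subseteq\mathbb R^{n+1}$ have the gauge
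$$\hat g(\lambda,z)=\begin{cases}\max\{|\lambda|,\ g_C(z)\}&\text{if }\alpha<3,\\ \max\{\lambda,\ \omega(g_C(z)-\lambda)\}&\text{if }\alpha\ge3.\end{cases}$$
In the first case $\hat C$ is symmetric. In the second, considering the two signs of $\lambda$ gives $|\lambda|+g_C(z)\le3\hat g(\lambda,z)$. Hence
$$\hat g(-\lambda,-z)\le\omega(|\lambda|+g_C(z))\le\alpha\,\hat g(\lambda,z).$$
Thus $\alpha(\hat C)\le\alpha$ in both cases.

A query $(\lambda,z)$ to $\hat C$ can be answered with at most one query to $C$. This is immediate in the first case. In the second, put $\lambda'=\lambda+1/\omega$. Return $(1,0)$ if $\lambda>1$, and $(-\omega,0)$ if $\lambda'<0$. Otherwise we must decide whether $z\in\lambda'C$. We query $z/\lambda'$ if $\lambda'>0$, and a positive multiple of $z$ of length greater than $R$ if $\lambda'=0$ and $z\ne0$. A negative answer provides $v\in C^*$ with $vz>\lambda'$, and we return $\omega(-1,v)$.

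(i) Let $\hat S$ be the image of the polytope $\{(\lambda,\mu)\mid0\le\lambda\le1,\ \mu\in\lambda P\}$ under the map $(\lambda,\mu)\mapsto(\lambda,T\mu)$. In the first case of (11), $\hat S\subseteq\hat C$. In the second, some point $(1,z)\in\hat S$ has gauge at least $\omega(\Gamma-1)$.

By (6), $s=o(\ln^2n)$. Therefore, for large $s$,

$$\omega(\Gamma-1)>2\rho(n+1).\tag{12}$$

A $\rho$-oracle, with "not contained" read as acceptance, would thus contradict Proposition 1.

(ii) Consider (CDC) with the reverse set $\hat C$ and the polytope
$$\Omega=\{(\lambda,\mu,\theta)\mid0\le\lambda\le1,\ \mu\in\lambda P,\ 0\le\theta\le1\}.$$
The objective is $\lambda+4\theta$, and the linear map is $(\lambda,\mu,\theta)\mapsto\frac12(\lambda,T\mu)+\theta(1,0)$. Since $\hat g(1,0)=1$, the point $x^0=(0,0,1)$ is feasible.

As $S\subseteq[-1,1]^n$, the image of a point of $\Omega$ has gauge at most $\alpha n\lambda+\theta$. Hence $\gamma^*\ge1/(\alpha n)$. Condition (1) holds, and $\log(dx^0/\gamma^*)$ is polynomially bounded.

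In the first case of (11), the gauge is at most $1/2+\theta$, so every feasible point has value at least $2$. In the second case, (12) provides a point of value $1$ whose image has gauge greater than $\rho(n+1)$. Every $(\rho(n+1)-1)$-optimal point then has value at most $1$. Accepting when the returned value is at most $1$ contradicts Proposition 1.

The bound on the numbers of variables and inequalities follows from (6) and (9). □

**Corollary 1** *Assume rETH. No randomized polynomial-time algorithm, given $P$ and $T$ as in (3) with $n$ large, computes with probability at least $2/3$ a finite set $Z\subseteq S$ such that*
$$S\subseteq(n^{3/4}/\ln^2n)\operatorname{conv}(Z\cup-Z).$$

*Proof* Testing whether $Z\subseteq C$ would contradict Theorem 4(i) with $\alpha(n)=1$. □

## 6 Comparisons and conclusions

Table 1 compares the results for symmetric black-box sets $C$. In the first three rows, the number of queries is polynomial in $n$.

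**Table 1** Factors for checking $S\subseteq C$

| Description of $S$ | Time | Attainable | Lower bound |
|---|---|---|---|
| Black box | polynomial | $O(n/\log n)$ [8,16] | $\Omega(n/\log n)$ [8] |
| Zonotope | polynomial | $O(\sqrt{n/\log n})$ [8] | $\Omega(\sqrt{n/\log n})$ [15] |
| Image of a polytope | unlimited | $O(\sqrt n)$ [3] | $\Omega(\sqrt{n/\log n})$ [15] |
| Image of a polytope | polynomial | $O(n^{3/4}\log^{1/4}m)$, Theorem 1 | $n^{3/4}/\ln^2n$ under rETH, Theorem 4 |

For polyhedral $\Omega$ and black-box $C$, the results give the following answer to the question on oracles raised in [4].

- An explicit description of $\Omega$ lowers the exponent of the tolerance from $1$ to $3/4$, at the price of a factor $\log^{1/4}m$. Linear programming and $O(n^2)$ membership queries suffice for each check.
- Under rETH, both the exponent $3/4$ and the linear dependence on the asymmetry are optimal among guarantees with polylogarithmic dependence on $m$. This applies to outer approximation, to branch and bound, and to any other method which learns $C$ through separation queries.
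- Under rETH, Barvinok's test points cannot be computed in polynomial time even when $S$ has an explicit linear description. The corresponding result of [8] requires $S$ to be a black box.

The lower bound has two restrictions beyond rETH. The number $n$ counts only the linear forms which enter the reverse constraint, and the hard polytopes have slightly superpolynomial size in $n$. We have not proved that $3/4$ is optimal when $T=I$, or when $m$ is bounded by a fixed polynomial in $n$, although Theorems 1 and 2 cover both cases. Moreover, $\delta$-optimality compares a point with a perturbed problem. As in [4], a bound on $dx-\gamma^*$ requires further information about $\phi$.
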